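# A MOMENT PROOF OF CONJUGACY FOR BAYES ESTIMATION FROM A MARKOV RENEWAL PROCESS

Claude

*Autonomous unpublished manuscript*

Phelan (1990) showed that independent Dirichlet and Beta process priors are conjugate for a finite-state Markov renewal process, with one sojourn-time distribution per state, observed over a fixed interval. A short proof of the full theorem is given that assumes no posterior result for Beta processes. It rests on one explicit formula for the moments of a random survival function. Splitting the range of an index in this formula gives the update for time spent at risk, and a telescoping product gives the update for a completed sojourn.

*Key words and phrases.* Markov renewal process, conjugate prior, Beta process, Dirichlet distribution, moments.

## 1. Introduction

This paper gives an elementary proof of Theorem 3.1 of Phelan (1990). The theorem concerns a Markov renewal process with finitely many states and one sojourn-time distribution for each state. A priori, the rows of the transition matrix are Dirichlet, the cumulative hazards of the sojourn times are Beta processes, and all are independent. The conclusion is that the posterior from an observation over $[0,t]$ has the same form, with explicitly updated parameters. The model is in general undominated, so the conclusion cannot be read off from Bayes' formula for densities.

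Phelan's proof uses three propositions on conditional laws to reduce the problem to Hjort's posterior theorems, of which the one for life testing carries the analytic work; see Hjort (1990). In discrete time, Arfè, Peluso and Muliere (2021) make a quicker reduction by factoring the likelihood, and then also quote the life-testing result. Bulla and Muliere (2007) study related priors arising from reinforcement. The life-testing result has been rederived by Kim (1999) for counting processes and, in the simplest treatment we know, by James (2005, 2006). James exponentially tilts an underlying Poisson process and applies a Palm disintegration indexed by the pattern of ties in the sample. Fixed jumps of the prior are treated separately.

Our approach keeps the factored likelihood and replaces everything after it by two algebraic identities for moments. The only property of Poisson processes it uses is Campbell's theorem. It needs no discrete-time approximation of the model, Palm theorem, latent jump sizes or partitions. A single calculation covers a new sojourn time, a tie and a fixed jump of the prior, and the data-dependent censoring of the last sojourn needs no separate argument.

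Several ingredients are borrowed. Updating by one observation at a time is classical for such priors; see Doksum (1974) and Ferguson and Phadia (1979). The division of an update into a tilt and a size-biasing appears in Lo and Weng (1989) for weighted gamma processes and in James (2005) in general. Our verification of the tilt follows Proposition 2.1 of the latter. The moment formula is a standard computation; compare James (2006), Lemma 5.1, and the harmonic sums and telescoped ratios in Dempsey and McCullagh (2014), equations (2.7) and (2.12). The contribution here is the observation that this formula and the mean of the process suffice to prove the whole theorem.

Section 2 defines the model and the prior. Section 3 states the theorem, establishes three short propositions and then gives the proof. Section 4 records the Bayes estimators and comments on the hypotheses.

## 2. The process and the prior

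### 2.1. Markov renewal processes

Let $H$ be the set of cumulative hazard functions, that is, of finite, nondecreasing, right-continuous functions $A$ on $[0,\infty)$ with $A(0)=0$ and $\Delta A\le 1$. It carries the $\sigma$-field generated by the evaluations $A(r)$, and each $A$ is identified with a measure on $(0,\infty)$. The priors below are concentrated on the set $H_0$ of those $A$ that equal the sum of their jumps. The life distribution $F$ with cumulative hazard $A\in H_0$, and its survival function $\bar F=1-F$, satisfy

$$
\bar F(u)=\prod_{0<s\le u}\bigl(1-\Delta A(s)\bigr),\qquad F(dx)=\prod_{0<s<x}\bigl(1-\Delta A(s)\bigr)\,A(dx). \tag{2.1}
$$

Any mass not accounted for by $F$ is placed at $\infty$.

Let $E=\{1,\dots,m\}$. The parameter is $\theta=(M,\mathbf A)$, where $M$ is a Markov matrix on $E$ and $\mathbf A=(A^1,\dots,A^m)\in H_0^m$. Write $F_i$ for the distribution determined by $A^i$. Given $\theta$, the process starts at $J_0=1$. Given also the past, with $J_{k-1}=i$, the next state and sojourn time $(J_k,X_k)$ have distribution $M_{ij}F_i(dx)$. Put $S_0=0$, $S_n=X_1+\dots+X_n$ and $N(t)=\sum_{n\ge1}1(S_n\le t)$. There is an $\varepsilon>0$, depending on $\theta$, with $\max_iF_i(\varepsilon)\le 1/2$. Hence, almost surely, infinitely many $X_k$ exceed $\varepsilon$ and $N(t)$ is finite.

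The observation over $[0,t]$ is $(N(t),R(t))$, where

$$
R(t)=(J_0,\dots,J_{N(t)},X_1,\dots,X_{N(t)},t-S_{N(t)}).
$$

Since $\{N(t)=n\}=\{S_n\le t,\ X_{n+1}>t-S_n\}$, its law given $\theta$ is

$$
\begin{aligned}
&\mathbb P\bigl(N(t)=n;\ J_k=j_k,\ X_k\in dx_k,\ 1\le k\le n\mid\theta\bigr)\\
&\qquad=1(u\ge0)\,\bar F_{j_n}(u)\prod_{k=1}^nM_{j_{k-1}j_k}F_{j_{k-1}}(dx_k),
\end{aligned}\tag{2.2}
$$

where $j_0=1$ and $u=t-x_1-\dots-x_n$. Throughout, empty sums are $0$, empty products are $1$, and $0^0=1$.

### 2.2. The prior

**Definition 2.1.** Let $\boldsymbol\beta=(\beta_{ij})$ be a nonnegative matrix with positive row sums $\beta_{i\cdot}$. Then $\mathrm{Dir}(\boldsymbol\beta)$, also written $D_{\boldsymbol\beta}$, is the law of a Markov matrix with independent rows, the $i$th being Dirichlet with parameters $\beta_{i1},\dots,\beta_{im}$. An entry whose parameter is zero vanishes almost surely.

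Let $e_{ij}$ be the matrix with a one in position $(i,j)$ and zeros elsewhere. Then

$$
M_{ij}\,D_{\boldsymbol\beta}(dM)=\frac{\beta_{ij}}{\beta_{i\cdot}}\,D_{\boldsymbol\beta+e_{ij}}(dM). \tag{2.3}
$$

Indeed, both sides vanish if $\beta_{ij}=0$. Otherwise the factor $M_{ij}$, whose mean is $\beta_{ij}/\beta_{i\cdot}$, raises one exponent of the Dirichlet density by one.

**Definition 2.2.** Let $b\in H$ and let $c:(0,\infty)\to(0,\infty)$ be Borel. Put $a(ds)=c(s)\,b(ds)$, write $a_s=a(\{s\})$, and let $a^0$ be the nonatomic part of $a$. Then $\mathrm{Beta}(c,b)$, also written $P_{a,c}$, is the law of the pure jump process $A$ formed from the following two independent collections of jumps.

(i) At the points $s$ with $a_s>0$ there are independent jumps, beta distributed with parameters $a_s$ and $c(s)-a_s$. The jump equals $1$ if $a_s=c(s)$.

(ii) The times and sizes $(s,v)$ of the other jumps form a Poisson process on $(0,\infty)\times(0,1)$ with mean measure

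$$
\nu(ds,dv)=v^{-1}(1-v)^{c(s)-1}\,dv\,a^0(ds).
$$

Because $a^0$ is nonatomic, the times in (ii) are almost surely distinct from each other and from those in (i). This is Hjort's Beta process, with the Lévy measure specified in equation (2.6) of Phelan (1990). There $c$ is assumed piecewise continuous and $b$ has finitely many jumps, but we need neither restriction. Zeros of $c$ are covered in Section 4.

Campbell's theorem [Kingman (1993), Section 3.2] states that sums and products over the points of a Poisson process with mean measure $\nu$ satisfy

$$
\mathbb E\sum f=\int f\,d\nu,\qquad \mathbb E\prod g=\exp\Bigl\{-\int(1-g)\,d\nu\Bigr\}, \tag{2.4}
$$

for measurable $f\ge0$ and $0<g\le1$. Now $\int_0^1(1-v)^{c(s)-1}dv=1/c(s)$, and the jump in (i) has mean $a_s/c(s)$. Hence, for Borel sets $K$,

$$
\int A(K)\,P_{a,c}(dA)=\int_K\frac{a(ds)}{c(s)}=b(K). \tag{2.5}
$$

In particular, the construction does give an element of $H_0$ almost surely.

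We work with the pair $(a,c)$ because it is updated by addition. Call it *admissible* if $c$ is positive and Borel and $a(ds)/c(s)$ belongs to $H$. Admissibility is preserved by increasing $c$, and by passing to $(a+\delta_x,\,c+1_{\{x\}})$ for any $x>0$.

## 3. Bayes estimation

Fix $t>0$. For $i,j\in E$ and $s>0$, define the transition counts, sojourn counts and numbers at risk by

$$
\tilde N_{ij}=\sum_{k=1}^{N(t)}1(J_{k-1}=i,\ J_k=j),\qquad N_i(s)=\sum_{k=1}^{N(t)}1(J_{k-1}=i,\ X_k\le s), \tag{3.1}
$$

$$
Y_i(s)=1(J_{N(t)}=i,\ t-S_{N(t)}\ge s)+\sum_{k=1}^{N(t)}1(J_{k-1}=i,\ X_k\ge s). \tag{3.2}
$$

For prior parameters $(c_i,b_i)$, put

$$
C_i=c_i+Y_i,\qquad B_i(s)=\int_{(0,s]}\frac{c_i\,db_i+dN_i}{c_i+Y_i}. \tag{3.3}
$$

**Theorem 3.1** [Phelan (1990)]. *Let $M\sim\mathrm{Dir}(\boldsymbol\beta)$ and $A^i\sim\mathrm{Beta}(c_i,b_i)$, $i\in E$, be independent, with parameters as in Definitions 2.1 and 2.2. Given $(M,\mathbf A)$, let the Markov renewal process of Section 2.1 be observed over $[0,t]$. Then, conditionally on $(N(t),R(t))$, the variables $M,A^1,\dots,A^m$ are independent, with*

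$$
M\sim\mathrm{Dir}(\boldsymbol\beta+\tilde N),\qquad A^i\sim\mathrm{Beta}(C_i,B_i),\quad i\in E.
$$

The plan is to multiply the prior by the factors of (2.2) one at a time, and to show that each factor merely shifts its parameters. For the factors $M_{ij}$ this is (2.3). For the others we compare moments.

Let $\mathcal Y$ be the set of finite sums of indicators of bounded intervals in $(0,\infty)$, including the zero function. For $y\in\mathcal Y$, define

$$
Z_y(A)=\prod_{s>0}\bigl(1-\Delta A(s)\bigr)^{y(s)},\qquad L_{a,c}(y)=\int Z_y\,dP_{a,c}.
$$

Each $Z_y$ is a measurable function on $H_0$ with values in $[0,1]$. Moreover, $Z_0=1$ and $Z_yZ_z=Z_{y+z}$.

**Proposition 3.1.** *For admissible $(a,c)$ and $y\in\mathcal Y$,*

$$
L_{a,c}(y)=\exp\Biggl\{-\int\sum_{k=0}^{y(s)-1}\frac{1}{c(s)+k}\,a^0(ds)\Biggr\}\ \prod_{s>0}\ \prod_{k=0}^{y(s)-1}\frac{c(s)+k-a_s}{c(s)+k}. \tag{3.4}
$$

*Consequently, for $y,z\in\mathcal Y$ and every $x>0$,*

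$$
L_{a,c}(y+z)=L_{a,c}(y)\,L_{a,c+y}(z), \tag{3.5}
$$

$$
L_{a+\delta_x,\,c+1_{\{x\}}}(y)=L_{a,c}(y)\,\frac{c(x)}{c(x)+y(x)}. \tag{3.6}
$$

**Proof.** Apply (2.4) with $g(s,v)=(1-v)^{y(s)}$. Since

$$
\frac{1-(1-v)^{y(s)}}{v}\,(1-v)^{c(s)-1}=\sum_{k=0}^{y(s)-1}(1-v)^{c(s)+k-1},
$$

integration over $v$ shows that the Poisson jumps contribute the exponential in (3.4). When $a_s>0$, the inner product in (3.4) is the $y(s)$th moment of the beta variable $1-\Delta A(s)$. At all other $s$ it equals $1$. Independence, with bounded convergence if there are infinitely many fixed jumps, gives (3.4).

For (3.5), split the range $0\le k<y(s)+z(s)$ at $k=y(s)$. For (3.6), note that the change of parameters affects neither the exponential nor any numerator $c(s)+k-a_s$. It only raises the denominators at $s=x$ by one, which multiplies (3.4) by

$$
\prod_{k=0}^{y(x)-1}\frac{c(x)+k}{c(x)+k+1}=\frac{c(x)}{c(x)+y(x)}.\qquad\square
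$$

**Proposition 3.2.** *A finite measure $\mu$ on $H_0$ is determined by the integrals $\int Z_y\,d\mu$, $y\in\mathcal Y$. A family of probability measures on $H_0$ depends measurably on a parameter if these integrals do.*

**Proof.** For $A\in H_0$ and a bounded interval $I$,

$$
\sup_{s\in I}\Delta A(s)\le 1-Z_{1_I}(A)\le A(I).
$$

Divide $(0,r]$ into $n$ equal intervals $I$. Any finite set of jump times is separated by these intervals for large $n$, so $\sum_I(1-Z_{1_I}(A))\to A(r)$. Thus the $Z_y$ generate the $\sigma$-field of $H_0$.

By the monotone class theorem [Dellacherie and Meyer (1978), Theorem I.21], a vector space of bounded functions that is closed under bounded pointwise limits, and contains the constants and a class closed under products, contains every bounded function measurable with respect to that class. Apply this to the class $\{Z_y\}$. For the first assertion take the space of bounded measurable functions on which two given measures agree, and for the second take those whose integrals are measurable in the parameter. $\square$

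All parameters used below arise from a fixed pair $(a,c)$ by adding finitely many point masses to $a$ and indicators of intervals to $c$. Expression (3.4) is Borel in the locations and endpoints involved. The corresponding laws are therefore probability kernels and may be integrated over these variables.

**Proposition 3.3.** *For admissible $(a,c)$ and $y\in\mathcal Y$,*

$$
P_{a,c}(dA)\,Z_y(A)=L_{a,c}(y)\,P_{a,c+y}(dA), \tag{3.7}
$$

*and, as measures in $(x,A)$ on $(0,\infty)\times H_0$,*

$$
P_{a,c}(dA)\,A(dx)=\frac{a(dx)}{c(x)}\,P_{a+\delta_x,\,c+1_{\{x\}}}(dA). \tag{3.8}
$$

**Proof.** By (3.5), the two sides of (3.7) give the same integral to every $Z_z$. They are equal by Proposition 3.2.

Next let $K$ be a bounded Borel set. Using (3.7) and the mean (2.5) of $P_{a,c+y}$, and then (3.6), we obtain

$$
\int Z_y(A)A(K)\,P_{a,c}(dA)=L_{a,c}(y)\int_K\frac{a(dx)}{c(x)+y(x)}=\int_K\frac{a(dx)}{c(x)}\,L_{a+\delta_x,\,c+1_{\{x\}}}(y).
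$$

So the two sides of (3.8), integrated over $x\in K$, are finite measures on $H_0$ that give the same integral to every $Z_y$. By Proposition 3.2 they agree on all measurable rectangles $K\times G$ with $K$ bounded, and hence everywhere. $\square$

**Proof of Theorem 3.1.** By (2.1), $\bar F(u)=Z_{1_{(0,u]}}(A)$ and $F(dx)=Z_{1_{(0,x)}}(A)\,A(dx)$. Apply (3.8) and then, for each fixed $x$, apply (3.7) with $y=1_{(0,x)}$. Since $y(x)=0$, the ratio in (3.6) is $1$, and the result is

$$
P_{a,c}(dA)\,F(dx)=L_{a,c}(1_{(0,x)})\,\frac{a(dx)}{c(x)}\ P_{a+\delta_x,\,c+1_{(0,x]}}(dA). \tag{3.9}
$$

For a set of parameters $\eta=(\boldsymbol\beta,(a_i,c_i)_{i\in E})$, let

$$
Q_\eta=D_{\boldsymbol\beta}\otimes P_{a_1,c_1}\otimes\dots\otimes P_{a_m,c_m}.
$$

Let $\eta[i,j,x]$ be obtained from $\eta$ by adding $1$ to $\beta_{ij}$, $\delta_x$ to $a_i$ and $1_{(0,x]}$ to $c_i$. Let $\eta[i,u]$ be obtained by adding $1_{(0,u]}$ to $c_i$ alone. Because $Q_\eta$ is a product measure, (2.3), (3.9) and (3.7) give

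$$
Q_\eta(d\theta)\,M_{ij}F_i(dx)=q^{ij}_\eta(dx)\,Q_{\eta[i,j,x]}(d\theta), \tag{3.10}
$$

$$
Q_\eta(d\theta)\,\bar F_i(u)=\bar q^{\,i}_\eta(u)\,Q_{\eta[i,u]}(d\theta),\qquad u\ge0. \tag{3.11}
$$

Integrating out $\theta$ identifies $q^{ij}_\eta$ and $\bar q^{\,i}_\eta$ as the means of $M_{ij}F_i$ and $\bar F_i$ under $Q_\eta$. In particular, they inherit the measurability noted above.

Let $\eta_0$ be the prior parameters, with $a_i(ds)=c_i(s)\,b_i(ds)$. Fix $n\ge0$ and $j_1,\dots,j_n$, and put

$$
\eta_k=\eta_{k-1}[j_{k-1},j_k,x_k],\quad 1\le k\le n,\qquad\eta^*=\eta_n[j_n,u].
$$

The joint law of $\theta$ and the observation is $Q_{\eta_0}(d\theta)$ times (2.2). Using Tonelli's theorem, apply (3.10) for $k=1,\dots,n$ in turn, holding $x_1,\dots,x_{k-1}$ fixed at the $k$th step. Once all the $x_k$ are fixed, $u$ is a constant, so (3.11) applies to the remaining factor. The joint law becomes

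$$
\Biggl[1(u\ge0)\,\bar q^{\,j_n}_{\eta_n}(u)\prod_{k=1}^nq^{j_{k-1}j_k}_{\eta_{k-1}}(dx_k)\Biggr]\,Q_{\eta^*}(d\theta). \tag{3.12}
$$

The countably many choices of $n,j_1,\dots,j_n$ exhaust the sample space up to a null set. The bracket does not involve $\theta$, and $Q_{\eta^*}$ is a probability kernel. Hence the bracket is the marginal law of the observation and $Q_{\eta^*}$ is the posterior.

Finally, by (3.1) and (3.2), $\eta^*$ consists of $\boldsymbol\beta+\tilde N$ and the pairs $(a_i+N_i,\,c_i+Y_i)$, where $N_i$ is read as a counting measure. By (3.3), $P_{a_i+N_i,\,c_i+Y_i}=\mathrm{Beta}(C_i,B_i)$. $\square$

## 4. Remarks and extensions

The Bayes estimators in Phelan (1990) follow from the same formulas. With $y=1_{(0,s]}$, expression (3.4) is the product integral $\prod_{(0,s]}(1-db)$. Hence, under squared-error loss, Theorem 3.1 and (2.5) give the estimator $B_i(s)$ of $A^i(s)$, and the estimator

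$$
\mathbb E\bigl(M_{ij}F_i(s)\mid N(t),R(t)\bigr)=\frac{\beta_{ij}+\tilde N_{ij}}{\sum_k(\beta_{ik}+\tilde N_{ik})}\Biggl(1-\prod_{(0,s]}(1-dB_i)\Biggr)
$$

of the transition distribution.

Phelan defines the Beta process for positive $c$, but his Definition 2.2 describes the $c_i$ as nonnegative. The theorem also holds in that case whenever his Lévy measure is defined, that is, whenever $W_i=\{c_i=0\}$ contains no jump of $b_i$. The construction in our Definition 2.2 uses $c_i$ only up to $a_i$-null sets, and $a_i(W_i)=0$. The prior for $A^i$ is therefore $P_{a_i,\,c_i+1_{W_i}}$, to which Theorem 3.1 applies. By (2.5) and (2.1), almost surely no completed sojourn in state $i$ has its length in $W_i$. Thus $a_i+N_i$ also vanishes on $W_i$, and the term $1_{W_i}$ can be dropped from the posterior. This leaves $\mathrm{Beta}(C_i,B_i)$, with $0/0$ read as $0$ in (3.3).

The proof used only that the law of the data is a product of factors $M_{ij}F_i(dx)$, factors $\bar F_i(u)$ and terms free of $\theta$. It therefore applies unchanged to any initial distribution not depending on $\theta$. It also covers finitely many conditionally independent paths observed over fixed intervals, an extension noted by Phelan, with the statistics (3.1) and (3.2) summed over the paths. On the other hand, the telescoping in (3.6) depends on the form of the Beta family. The argument does not replace those of Hjort, Kim and James for general priors with independent increments.
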